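\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sw}{\mathsf{b}}

\begin{document}
\title{Switch Updating and the Exact Local Minimax Price of\\ Noisy Constraints in Smooth Gradient-Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the constraints of a stochastic optimization problem must be measured with noise, a budget of $n$ measurements has to be divided between them and the loss. We determine what this costs. Each measurement returns one value of one function with independent Gaussian noise, the functions have bounded derivatives of an order $s\ge3$, and the solution satisfies the linear independence and strong second-order conditions. The local minimax mean squared error, over all sequential procedures, has leading term $C(\sum_i\lambda_id_i)^2n^{-(s-1)/s}$. Here $\lambda_0=1$ belongs to the loss, the other $\lambda_i$ are the Lagrange multipliers, $d_i$ is explicit in the noise level and derivative bound of function $i$, and $C$ is the same as for known constraints. With equal $d_i$, noisy constraints cost exactly the factor $(1+\lambda_1+\dots+\lambda_m)^2$, and the optimal shares of the budget are $1:\lambda_1:\dots:\lambda_m$. These are the step frequencies of the switch updating algorithm of Jia, Wei and Spall. The cost of prescribing other shares is given exactly by a R\'enyi divergence. We also extend switch updating to noisy constraints. For $s=3$ and convex problems that also satisfy strict complementarity, it finds the optimal shares without being given the multipliers, is eventually feasible, and has a normal limit with the same factor $\sum_i\lambda_id_i$. The constant $C$ is characterized but not evaluated, and this algorithm is not claimed to attain it.
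\end{abstract}

\section{Introduction}

Stochastic approximation (SA) methods of Kiefer--Wolfowitz type locate a minimizer from noisy function values. Simultaneous perturbation stochastic approximation (SPSA) \cite{spall} does so with two measurements per step in any dimension. For a loss with bounded derivatives of order $s$ and a nondegenerate minimum, the best possible mean squared error (MSE) after $n$ measurements has order $n^{-(s-1)/s}$ \cite{chen,pt}. In simulations and physical experiments, the constraints are often no better known than the loss. One then wants to know how much accuracy is lost, and how the measurements should be divided among the functions. This paper answers both questions, exactly to leading order, for smooth problems with a regular solution.

The problem is
\begin{equation}\label{problem}
\min_{\theta\in\R^p}\ L(\theta)\qquad\text{s.t.}\quad q_i(\theta)\le0,\quad i=1,\dots,m.
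\end{equation}
Write $f_0=L$ and $f_i=q_i$. The functions with index in a set $J\subseteq\{0,\dots,m\}$, where $0\in J$, are unknown. The others are known exactly. One \emph{measurement} selects $i\in J$ and $\theta\in\R^p$ and returns $f_i(\theta)+\sigma_i\xi$, where $\sigma_i>0$ and $\xi$ is a fresh noise variable. Thus the functions are measured separately, and infeasible points may be measured. For an integer $s\ge3$, let
\[
[h]=\sup_{x\in\R^p}\ \sup_{\|u\|=1}|D^sh(x)[u,\dots,u]|,
\]
and let $M_i>0$ be a bound on $[f_i]$. With $\lambda_1,\dots,\lambda_m$ the Lagrange multipliers at the solution $\theta^*$ and $\lambda_0=1$, put
\begin{equation}\label{shares}
d_i=M_i^{1/s}\sigma_i^{1-1/s},\qquad \Lambda=\sum_{i\in J}\lambda_id_i,\qquad w_i=\frac{\lambda_id_i}{\Lambda}\qquad(i\in J).
\end{equation}

Known constraints have been handled in SPSA by projection \cite{sadegh} and by penalties \cite{ws}. Jia, Wei and Spall \cite{jws}, following Polyak \cite{polyak}, proposed switch updating (SU), which steps along the loss at feasible points and along a violated constraint elsewhere. They found that the loss is used in a fraction $1/(1+\sum_{i\ge1}\lambda_i)$ of the steps, and they left noisy constraints as an open direction. Exact asymptotic optimality is well understood for known constraints and unbiased gradient samples \cite{dr,ddj,gao}. A Gaussian limit for a derivative-free constrained method appears in \cite{yena}.

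For noisy constraints, convergent Lagrangian and penalty recursions go back to \cite{ks,kc}. Complexity bounds are available for gradient-free methods \cite{nb,agd} and for switching methods that use stochastic gradients \cite{lz,umlh}. These bounds describe orders of magnitude. The choice of which function to measure next has been treated by information-based rules in Bayesian optimization \cite{hl}. We know of no earlier exact minimax comparison between noisy and known constraints in the gradient-free model, or of an allocation proved optimal against all sequential procedures.

Our main result is Theorem \ref{main}. Suppose that the noise is Gaussian, that $[f_i]<M_i$, and that $\theta^*$ satisfies the linear independence constraint qualification (LICQ) and the strong second-order condition. Then the local minimax MSE has leading term
\[
C\,\Lambda^2\,n^{-(s-1)/s},
\]
where $C$ does not depend on $J$, the $\sigma_i$ or the $M_i$. It is positive unless the critical cone is $\{0\}$. If the shares of the functions are prescribed to be $v$, then $n$ is replaced by $ne^{-D(w\|v)}$, where $D$ is the R\'enyi divergence of order $2s/(s+1)$. For equal $d_i$, the fraction in \cite{jws} thus has a statistical meaning: it is the optimal share of the loss, and its inverse square is the price of not knowing the constraints. Proposition \ref{degenerate} shows that the price can be infinite without LICQ. We also give an SU algorithm for noisy constraints. For $s=3$ and convex problems with strict complementarity, it reaches the shares $w$ by itself, and its limit law carries the same factor $\Lambda$ (Proposition \ref{rate}).

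The shares $w$ are a form of Neyman's allocation \cite{neyman}. Neyman's rule minimizes the variance of a given linear estimator. Here bias matters as much as variance, and the best procedure may be adaptive and nonlinear. We therefore reduce the constrained problem, in both directions, to a problem about one function. The reduction uses rescaling as in \cite{dl} and Robinson's linearization \cite{robinson}. The optimal procedure it produces is not explicit and, as local minimax theory permits, depends on the center of the neighborhood. The SU algorithm is explicit and needs no such information, but we do not claim that it attains $C$.

Section 2 states the algorithm. Sections 3 and 4 establish its convergence and its limit law. Section 5 proves the minimax theorem and uses from the earlier analysis only the notation at the start of Section 4 and Assumption \ref{as:regular}. Section 6 evaluates the formulas on an example, and Section 7 concludes.

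\section{Switch Updating Algorithm for Noisy Constraints}

In Sections 2--4 we take $s=3$, and we set $d_i=1$ for $i\notin J$. Two changes to the method of \cite{jws} are essential. A step along a noisy constraint becomes an SPSA step. Also, one noisy value is too inaccurate to decide feasibility (compare \cite{umlh}), so the decision is taken from affine models of the constraints, which are rebuilt occasionally. The models only select the function to be measured and never supply a search direction. The output is averaged, as in \cite{pj,dippon}.

Fix a compact convex set $B$, such as a large box, with projection $\Pi_B$. Fix $a,c>0$ and exponents
\begin{equation}\label{exponents}
2/3<2\nu<\kappa<\beta<\alpha<1.
\end{equation}
The gains are $a_t=at^{-\alpha}$ and $c_t=ct^{-1/6}$. The \emph{checkpoints} are $t_1=1$ and $t_{j+1}=t_j+\lceil t_j^\beta\rceil$.

\begin{algorithm}[ht]
\renewcommand{\thealgorithm}{1(a)}
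\caption{Switch Updating with Noisy Constraints}
\begin{algorithmic}
\REQUIRE $\theta_1\in B$ and the parameters above.
\FOR{$t=1,2,\dots$}
\STATE If $t$ is a checkpoint, rebuild $\hat q_1,\dots,\hat q_m$ by Algorithm 1(b).
\STATE Let $i=i_t$ be the least index with $\hat q_i(\theta_t)+t^{-\nu}>0$, or $0$ if there is none.
\IF{$i\in J$}
\STATE Draw $\Delta_t$ uniformly from $\{\pm1\}^p$. Measure $f_i$ at $\theta_t\pm(\sigma_i/d_i)c_t\Delta_t$, obtaining $y^\pm$.
\STATE $\hat g_t=(y^+-y^-)\Delta_t/(2\sigma_ic_t)$.
\ELSE
\STATE $\hat g_t=\nabla q_i(\theta_t)$.
\ENDIF
\STATE $\theta_{t+1}=\Pi_B(\theta_t-a_t\hat g_t)$.
\ENDFOR
\ENSURE $\bar\theta_t=t^{-1}\sum_{u\le t}\theta_u$ and $\hat\lambda_{t,i}=d_0N_{t,i}/(d_iN_{t,0})$, where $N_{t,i}=\#\{u\le t:i_u=i\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\renewcommand{\thealgorithm}{1(b)}
\caption{The Constraint Models}
\begin{algorithmic}
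\REQUIRE $t$ and $\theta_t$.
\STATE Take $\theta_t$ and the $p$ points obtained by adding $c_t$ to one coordinate of $\theta_t$.
\STATE At each point, average $\lceil t^\kappa\rceil$ measurements of each $q_i$ (use the exact value if $i\notin J$).
\ENSURE the affine functions $\hat q_1,\dots,\hat q_m$ that interpolate these values.
\end{algorithmic}
\end{algorithm}

Up to step $t$, Algorithm 1(b) uses $O(t^{1+\kappa-\beta})=o(t)$ measurements. If all functions are noisy with common $\sigma_i$ and $M_i$, these constants merely rescale the gains.

\section{Convergence Analysis}

We use the following conditions.

\begin{assumption}\label{as:noise}
The noise variables $\xi$ are i.i.d.\ and independent of the perturbations. They have mean $0$, variance $1$ and finite moments of all orders.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $f_i$ is in $C^3(\R^p)$, and $\theta^*$ is an interior point of $B$.
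\end{assumption}

\begin{assumption}\label{as:convex}
Each $f_i$ is convex, $\theta^*$ is the only solution of \eqref{problem}, and some point satisfies all constraints strictly.
\end{assumption}

For the algorithm, convexity serves only to prove global convergence. Let $\Im_t$ be the history up to the choice of $i_t$, and write
\[
\hat g_t=\nabla f_{i_t}(\theta_t)/d_{i_t}+b_t+e_t,\qquad e_t=\hat g_t-\E[\hat g_t|\Im_t].
\]
If $i_t\notin J$, then $b_t=e_t=0$. If $i_t=i\in J$, Taylor's formula and $(\sigma_i/d_i)^3=\sigma_i/M_i$ give, uniformly on $B$,
\begin{equation}\label{moments}
b_t=\frac{c_t^2}{6M_i}\E_\Delta\big[D^3f_i(\theta_t)[\Delta,\Delta,\Delta]\,\Delta\big]+o(c_t^2),\qquad
\E[e_te_t^T|\Im_t]=\frac{\Id}{2c_t^2}+O(1).
\end{equation}
Here $\Delta$ is uniform on $\{\pm1\}^p$. Also $\E[\|e_t\|^k|\Im_t]=O(t^{k/6})$ for every $k$.

We write $O^*(t^x)$ for a sequence that is almost surely $O(t^{x+\epsilon})$ for every $\epsilon>0$. Put $\tau=\alpha-1/3$. Then \eqref{exponents} gives
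\begin{equation}\label{order}
\tau/2<1/3<\nu<\kappa/2<\alpha/2=1/6+\tau/2<\tau.
\end{equation}

\begin{lemma}\label{noise}
Suppose that Assumptions \ref{as:noise} and \ref{as:smooth} hold.

(a) We have $\|\hat g_t\|=O^*(t^{1/6})$. If $G_t$ are uniformly bounded $\Im_t$-measurable matrices, then
\[
\max_{t/2\le t'<t}\ (t-t')^{-1/2}\Big\|\sum_{u=t'}^{t-1}a_uG_ue_u\Big\|=O^*(t^{1/6-\alpha}).
\]

(b) Let $\underline t$ be the last checkpoint not exceeding $t$, and $\rho_t=\|\theta_t-\theta_{\underline t}\|$. Almost surely $\rho_t\to0$ and
\[
|\hat q_i(\theta_t)-q_i(\theta_t)|\le O^*(t^{-\kappa/2})+O(t^{-1/6}\rho_t+\rho_t^2).
\]
\end{lemma}

\begin{proof}
For martingale differences $Y_u$ and $k\ge2$, the Burkholder and Minkowski inequalities give
\begin{equation}\label{burk}
\Big\|\sum_uY_u\Big\|_{L^k}\le K_k\Big(\sum_u\|Y_u\|_{L^k}^2\Big)^{1/2}.
\end{equation}
Hence each quantity in (a) exceeds $t^\epsilon$ times its stated order with probability $O(t^{-k\epsilon})$. Take a union bound over $t'$, choose $k\epsilon>2$, and apply the Borel--Cantelli lemma.

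In the same way, the averages in Algorithm 1(b) have errors $O^*(t^{-\kappa/2})$. The slope of $\hat q_i$ therefore differs from $\nabla q_i(\theta_{\underline t})$ by $O(c_t)+O^*(t^{1/6-\kappa/2})=O(t^{-1/6})$. Taylor's formula gives the bound in (b). Finally, $\Pi_B$ is nonexpansive and $t-\underline t\le t^\beta$, so
\[
\rho_t^2\le\sum_{u=\underline t}^{t-1}\big(-2a_u(\theta_u-\theta_{\underline u})^T\hat g_u+a_u^2\|\hat g_u\|^2\big)
\le O(t^{\beta-\alpha})+O^*(t^{\beta/2+1/6-\alpha})+O^*(t^{\beta+1/3-2\alpha}).
\]
All three exponents are negative.
\end{proof}

\begin{lemma}\label{drift}
Suppose that Assumptions \ref{as:noise} and \ref{as:smooth} hold. Let $V_t\ge0$ be bounded, with $|V_{t+1}-V_t|=O^*(t^{1/6-\alpha})$. Let $\mu>0$ and $\eta_t\ge0$, and let $G_t$ be row vectors as in Lemma \ref{noise}(a). Suppose that almost surely, for all large $t$,
\[
V_t>\eta_t\quad\Longrightarrow\quad V_{t+1}\le V_t-\mu a_t+a_tG_te_t.
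\]
Then $V_t\le\max_{t/2\le u\le t}\eta_u+O^*(t^{-\tau})$.
\end{lemma}

\begin{proof}
If $V_u>\eta_u$ throughout $[t/2,t]$, summation gives $V_t\le O(1)-\mu at^{1-\alpha}/3+O^*(t^{2/3-\alpha})$. This is impossible for large $t$. So there is a last $t'\in[t/2,t]$ with $V_{t'}\le\eta_{t'}$. If $t'<t$, put $k=t-t'-1$. Lemma \ref{noise}(a) gives
\[
V_t\le\eta_{t'}+(1+\sqrt k)\,O^*(t^{1/6-\alpha})-\mu a_tk.
\]
The maximum over $k\ge0$ is $\eta_{t'}+O^*(t^{1/3-\alpha})$.
\end{proof}

\begin{proposition}\label{convergence}
Under Assumptions \ref{as:noise}--\ref{as:convex}, $\theta_t\to\theta^*$ almost surely.
\end{proposition}

\begin{proof}
Fix $\epsilon>0$. By compactness and uniqueness there is $\mu>0$ such that every $\theta\in B$ with $\max_iq_i(\theta)\le\mu$ and $\|\theta-\theta^*\|\ge\epsilon$ has $L(\theta)\ge L(\theta^*)+2\mu$. Choose a strictly feasible $x\in B$ with $\|x-\theta^*\|\le\epsilon$ and $L(x)\le L(\theta^*)+\mu$. Let $V_t=\|\theta_t-x\|^2$.

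By Lemma \ref{noise}(b), $\max_iq_i(\theta_t)\le o(1)$ at loss steps and $q_{i_t}(\theta_t)\ge-o(1)$ at constraint steps. Thus, for large $t$ with $V_t>4\epsilon^2$,
\[
\nabla f_{i_t}(\theta_t)^T(\theta_t-x)\ge f_{i_t}(\theta_t)-f_{i_t}(x)
\]
is bounded below by a positive constant. Since $b_t\to0$ and $a_t\|\hat g_t\|^2\to0$, at these times $V_{t+1}\le V_t-\mu'a_t-2a_t(\theta_t-x)^Te_t$ for some $\mu'>0$. Lemma \ref{drift} gives $\limsup_t\|\theta_t-\theta^*\|\le3\epsilon$.
\end{proof}

\section{Convergence Rate Analysis}

Let $I=\{i\ge1:q_i(\theta^*)=0\}$, and let $A$ be the matrix with rows $\nabla q_i(\theta^*)^T$, $i\in I$. Put $I_+=\{i\in I:\lambda_i>0\}$ and $H=\sum_{i=0}^m\lambda_i\nabla^2f_i(\theta^*)$. A dagger denotes the pseudoinverse, and $P$ is the orthogonal projector onto $\ker A$.

\begin{assumption}\label{as:regular}
$\theta^*$ is a Karush--Kuhn--Tucker (KKT) point, the rows of $A$ are linearly independent, and $H$ is positive definite on $\{u:(Au)_i=0\text{ for }i\in I_+\}$.
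\end{assumption}

\begin{assumption}\label{as:strict}
$I_+=I$.
\end{assumption}

Assumption \ref{as:regular} combines LICQ with the strong second-order sufficient condition. For convex functions it implies Assumption \ref{as:convex}. Assumption \ref{as:strict} is strict complementarity, which Section 5 will not need. We do not use the MSE bound $O(t^{-\alpha})$ stated in \cite{jws}, because the second-moment estimate behind it omits the factor $c_k^{-2}$ of the SPSA gradient.

\begin{proposition}\label{rate}
Suppose that Assumptions \ref{as:noise}, \ref{as:smooth}, \ref{as:regular} and \ref{as:strict} hold and that $\theta_t\to\theta^*$ almost surely, as it does for convex problems. Let $n_t$ be the total number of measurements up to step $t$, and $\Lambda_0=\sum_{i=0}^m\lambda_id_i$.

(a) Almost surely, $\theta_t$ and $\bar\theta_t$ are feasible for all large $t$.

(b) Almost surely, $N_{t,i}/t\to\lambda_id_i/\Lambda_0$. The share of the measurements spent on $f_i$, $i\in J$, tends to $w_i$.

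(c) With $\tilde c=c(\Lambda/\Lambda_0)^{1/6}$ and $T=\sum_{i\in J}w_iD^3f_i(\theta^*)/M_i$,
\[
\Big(\frac{n_t}{2}\Big)^{1/3}\begin{pmatrix}\bar\theta_t-\theta^*\\ \hat\lambda_{t,I}-\lambda_I\end{pmatrix}
\xrightarrow{\ d\ }-\Lambda\begin{pmatrix}H&A^T\\A&0\end{pmatrix}^{-1}\begin{pmatrix}Z\\0\end{pmatrix},\qquad
Z\sim N\Big(\frac{\tilde c^2}{4}\E\big[T[\Delta,\Delta,\Delta]\Delta\big],\ \frac{3\,\Id}{8\tilde c^2}\Big).
\]
\end{proposition}

\begin{proof}
Take $\theta^*=0$. By Lemma \ref{noise}, for large $t$ the projection $\Pi_B$ is inactive and $i_t\in I\cup\{0\}$. Put
\[
Q=\Id-P,\qquad \psi_i=\nabla f_i(0)/d_i,\qquad \omega_i=\lambda_id_i/\Lambda_0,\qquad X(t)=\sup_{u\ge t}\|\theta_u\|.
\]
By LICQ, $\omega$ is the only probability vector on $I\cup\{0\}$ with $\sum_i\omega_i\psi_i=0$. Also $P\psi_i=0$ for these indices.

\emph{Step 1: the normal component.} Let $\zeta=A^\dagger\mathbf 1$ and $z_t=Q\theta_t+t^{-\nu}\zeta$. (If $I$ is empty, then $z_t=0$ and this step is void.) By Lemma \ref{noise}(b), for $i\in I$ the number $\hat q_i(\theta_t)+t^{-\nu}$ differs from $(Az_t)_i$ by at most
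\[
E_t=O^*(t^{-\kappa/2})+O\big(t^{-1/6}X(t/2)+X(t/2)^2\big).
\]
If $i_t=i\in I$, then $d_i\psi_i^Tz_t\ge-E_t$, and $d_i\psi_i^T\zeta=1$. If $i_t=0$, then $(Az_t)_i\le E_t$ for all $i\in I$, so
\[
d_0\psi_0^Tz_t=-\sum_{i\in I}\lambda_i(Az_t)_i\ge\sum_{i\in I}\lambda_i\big(|(Az_t)_i|-2E_t\big)\ge\mu_0\|z_t\|-2E_t\sum_{i\in I}\lambda_i.
\]
Here $\mu_0>0$ by Assumption \ref{as:strict}, because $A$ is injective on the range of $Q$.

Let $V(z)=\|z\|+\eta\zeta^Tz$, with $\eta>0$ so small that $\eta\|\zeta\|\le1/2$ and $\eta\sum_{i\in I}\lambda_i\le\mu_0/2$. Since $d_0\psi_0^T\zeta=-\sum_{i\in I}\lambda_i$, there are $\mu,K>0$ such that, in both cases,
\[
\nabla V(z_t)^T\psi_{i_t}\ge2\mu\qquad\text{whenever }\|z_t\|>KE_t.
\]
We have $z_{t+1}-z_t=-a_t(\psi_{i_t}+Qe_t+o(1))$ and $\|z_{t+1}-z_t\|^2=a_tO^*(t^{-\tau})$. Use the inequality
\[
V(z+y)\le V(z)+\nabla V(z)^Ty+\|y\|^2/(2\|z\|)
\]
and $\kappa/2<\tau$. For large $t$ with $\|z_t\|>KE_t+t^{-\kappa/2}$, we obtain $V(z_{t+1})\le V(z_t)-\mu a_t-a_t\nabla V(z_t)^TQe_t$. Set $\nabla V(0)=0$ and note that $\|z\|/2\le V(z)\le2\|z\|$. Lemma \ref{drift} then gives
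\begin{equation}\label{normal}
\|z_t\|\le O^*(t^{-\kappa/2})+O\big(t^{-1/6}X(t/4)+X(t/4)^2\big).
\end{equation}

\emph{Step 2: removing the switching from the Hessian.} Put $H_i=\nabla^2f_i(0)/d_i$ and $\bar H=\sum_i\omega_iH_i=H/\Lambda_0$. Let $\Gamma$ be the linear map from $\R^p$ to matrices that vanishes on $\ker A$ and satisfies $\Gamma(\psi_i)=H_i-\bar H$ for $i\in I$. This identity also holds for $i=0$, since $\sum_i\omega_i\psi_i=0$ and $\sum_i\omega_i(H_i-\bar H)=0$.

Define $x_t=\theta_t-\Gamma(\theta_t)\theta_t$. For large $t$,
\[
x_{t+1}=x_t-a_t\big[\hat g_t-\Gamma(\hat g_t)\theta_t-\Gamma(\theta_t)\hat g_t+a_t\Gamma(\hat g_t)\hat g_t\big].
\]
Insert $\hat g_t=\psi_{i_t}+H_{i_t}\theta_t+O(\|\theta_t\|^2)+b_t+e_t$. The terms $H_{i_t}\theta_t$ cancel. As $\Gamma(\theta_t)=O(\|Q\theta_t\|)$ and $\|b_t\|^2=O(t^{-\tau})$, we get
\begin{equation}\label{linear}
x_{t+1}=x_t-a_t\big[\psi_{i_t}+\bar HPx_t+b_t+e_t'+R_t\big],\qquad R_t=O(\|Q\theta_t\|+\|\theta_t\|^2)+O^*(t^{-\tau}).
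\end{equation}
Here $e_t'=e_t-\Gamma(e_t)\theta_t-\Gamma(\theta_t)e_t=G_te_t$, with $G_t$ bounded and $\Im_t$-measurable, and $G_t\to\Id$.

\emph{Step 3: rates and feasibility.} Apply $P$ to \eqref{linear}, which removes $\psi_{i_t}$, and unroll the recursion from $\lceil t/2\rceil$. The matrix $P\bar HP$ is positive definite on $\ker A$. Hence, for some $\mu'>0$ and large $t$, the deterministic matrices $W_{u,t}=\prod_{j=u+1}^{t-1}(\Id-a_jP\bar HP)P$ have norm at most $e^{-\mu'a_t(t-1-u)}$. The initial term decays faster than any power of $t$. Over $t/2\le u<t$,
\[
\sum_ua_u\|W_{u,t}\|=O(1),\qquad \sum_ua_u^2\|W_{u,t}\|^2u^{1/3}=O(t^{-\tau}).
\]
By \eqref{burk} and Borel--Cantelli, the noise contributes $O^*(t^{-\tau/2})$. The bias contributes $O(t^{-1/3})$. Together with \eqref{order} and \eqref{normal}, this gives
\[
X(t)\le O^*(t^{-\tau/2})+o(1)X(t/8).
\]
For $0<y<\tau/2$, the function $Y(t)=t^yX(t)$ eventually satisfies $Y(t)\le1+Y(t/8)/2$, so it is bounded. Using \eqref{normal} once more, we conclude that
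\begin{equation}\label{rates}
\theta_t=O^*(t^{-\tau/2}),\qquad z_t=O^*(t^{-\kappa/2}),\qquad R_t=O(t^{-\nu}).
\end{equation}
For $i\in I$, Taylor's formula now gives $q_i(\theta_t)\sim-t^{-\nu}$ and $q_i(\bar\theta_t)\sim-t^{-\nu}/(1-\nu)$. The other constraints are negative near $\theta^*$. This proves (a).

\emph{Step 4: summation.} Summation by parts and \eqref{rates} give $\sum_{u\le t}(x_u-x_{u+1})/a_u=O^*(t^{\alpha/2+1/6})=o(t^{2/3})$. Divide \eqref{linear} by $a_t$ and sum. Almost surely,
\begin{equation}\label{balance}
\sum_{i\in I\cup\{0\}}N_{t,i}\psi_i+t\bar H\bar\theta_t=-\sum_{u\le t}(b_u+e_u')+o(t^{2/3}),\qquad A\bar\theta_t=o(t^{-1/3}).
\end{equation}
The right side of the first equation is $O^*(t^{2/3})$. Thus $\sum_iN_{t,i}\psi_i/t\to0$, which forces $N_{t,i}/t\to\omega_i$. The checkpoints cost $o(t)$, so (b) follows, and $n_t\sim2\phi t$ with $\phi=\Lambda/\Lambda_0$.

By (b), \eqref{moments} and summation by parts, almost surely
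\[
t^{-2/3}\sum_{u\le t}b_u\to\frac{c^2\phi}{4}\E\big[T[\Delta,\Delta,\Delta]\Delta\big],\qquad
t^{-4/3}\sum_{u\le t}\E[e_u'e_u'^T|\Im_u]\to\frac{3\phi}{8c^2}\Id.
\]
Also $t^{-8/3}\sum_{u\le t}\E\|e_u'\|^4\to0$. The martingale central limit theorem \cite[Cor.~3.1]{hh} shows that $t^{-2/3}\sum_{u\le t}e_u'$ is asymptotically centered normal with this covariance. Finally,
\[
\frac1t\sum_{i\in I\cup\{0\}}N_{t,i}\psi_i=\frac{N_{t,0}}{td_0}A^T(\hat\lambda_{t,I}-\lambda_I),\qquad \frac{N_{t,0}}{td_0}\to\frac1{\Lambda_0}.
\]
The block matrix in (c) is invertible by Assumption \ref{as:regular}. Solving \eqref{balance} and multiplying by $(\phi t)^{1/3}$ proves (c).
\end{proof}

\begin{corollary}\label{spsa}
Under the conditions of Proposition \ref{rate}, take the second moment of the limit law of $n_t^{1/3}(\bar\theta_t-\theta^*)$. Maximize it over tensors $D^3f_i(\theta^*)$ of norm at most $M_i$, $i\in J$, and then take the infimum over $c$. The result is $C_{\rm SP}\Lambda^2$, where $C_{\rm SP}$ depends only on $(PHP)^\dagger$.
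\end{corollary}

\begin{proof}
The limit is $-2^{1/3}\Lambda(PHP)^\dagger Z$. The tensor $T$ ranges over the unit ball, and $\tilde c$ ranges over $(0,\infty)$.
\end{proof}

\section{Optimal Numbers of Loss and Constraint Measurements}

We now show that no procedure can improve on the factor $\Lambda^2$ or on the shares $w$. Let $s\ge3$ be any integer, put $r=(s-1)/(2s)$, and take $\theta^*=0$.

\begin{assumption}\label{as:gauss}
The noise variables are independent and standard normal. Each $f_i$ is in $C^s(\R^p)$, and $[f_i]<M_i$ for $i\in J$.
\end{assumption}

\begin{definition}
The neighborhood $\mathcal U_\delta$ consists of the problems $F=(F_0,\dots,F_m)$ of class $C^s$ such that $F_i=f_i$ for $i\notin J$, while $[F_i]\le M_i$ and $\sup|F_i-f_i|\le\delta$ for $i\in J$. For small $\delta$, let $\theta_F$ be the KKT point of $F$ near $\theta^*$, given by Lemma \ref{contraction} below. Define
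\[
\mathcal R_n(\delta)=\inf\ \sup_{F\in\mathcal U_\delta}\E_F\|\hat\theta-\theta_F\|^2.
\]
The infimum is over all randomized procedures that make at most $n$ measurements, choosing each function and each point from the past data, and then output $\hat\theta$. For a positive probability vector $v$ on $J$, let $\mathcal R_n(\delta,v)$ be the same infimum over procedures that measure each $F_i$ at most $v_in$ times.
\end{definition}

The critical cone is $\mathcal K=\{u:(Au)_i=0\text{ for }i\in I_+,\ (Au)_i\le0\text{ for }i\in I\setminus I_+\}$. Under Assumption \ref{as:regular}, the function $\frac12u^THu+y^Tu$ is strongly convex on $\mathcal K$. Let $S(y)$ be its minimizer there and $S'(y)$ the multiplier. The pair $(S(y),S'(y))$ is the only solution $(u,\mu)$ of
\begin{equation}\label{qp}
Hu+A^T\mu+y=0,\qquad u\in\mathcal K,\qquad \mu_i\ge0\ \text{ and }\ \mu_i(Au)_i=0\quad(i\in I\setminus I_+).
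\end{equation}
Both maps are positively homogeneous. They are Lipschitz by strong convexity and LICQ.

\begin{definition}
An \emph{observation of precision $\rho\ge0$} of a function $h$ at $u$ is $\sqrt\rho\,h(u)+\xi$, with $\xi$ a fresh standard normal variable. A \emph{unit procedure} makes a bounded number of observations, with points and precisions chosen sequentially and possibly at random, and with total precision at most $1$. It then outputs $\hat S$. Define
\[
C=\inf_{\text{unit procedures}}\ \sup_{[h]\le1}\E_h\|\hat S-S(\nabla h(0))\|^2.
\]
\end{definition}

The number $C$ concerns a single function and depends only on $s$, $H$ and $\mathcal K$. With $\gamma=2s/(s+1)=1/(1-r)$, the R\'enyi divergence of order $\gamma$ is
\[
D(w\|v)=\frac1{\gamma-1}\log\sum_{i\in J}w_i^\gamma v_i^{1-\gamma}.
\]
It is nonnegative and vanishes only at $v=w$.

\begin{thm}\label{main}
Suppose that Assumptions \ref{as:regular} and \ref{as:gauss} hold. Then, for every positive probability vector $v$ on $J$,
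\begin{align}
\lim_{\delta\to0}\lim_{n\to\infty}n^{2r}\,\mathcal R_n(\delta)&=C\Lambda^2,\label{free}\\
\lim_{\delta\to0}\lim_{n\to\infty}n^{2r}\,\mathcal R_n(\delta,v)&=C\Lambda^2e^{2rD(w\|v)},\label{fixed}
\end{align}
where each inner limit may be read either as $\liminf$ or as $\limsup$. The constant $C$ is finite, and it is positive if and only if $\mathcal K\ne\{0\}$.
\end{thm}

The proof needs two lemmas. The first is a form of Robinson's linearization \cite{robinson}. For $z=(x,\mu)\in\R^p\times\R^I$, define
\begin{align*}
\ell_F(x)&=(F_i(x))_{i\in I}-Ax,\\
G_F(z)&=\nabla F_0(x)+\sum_{i\in I}\mu_i\nabla F_i(x)-Hx-A^T(\mu-\lambda_I)-HA^\dagger\ell_F(x),\\
\Phi_F(z)&=\big(S(G_F(z))-A^\dagger\ell_F(x),\ \lambda_I+S'(G_F(z))\big).
\end{align*}

\begin{lemma}\label{contraction}
Suppose that Assumptions \ref{as:regular} and \ref{as:gauss} hold, and let $0<\eta\le1/2$. For every sufficiently small closed ball $\mathcal Z$ about $z^*=(0,\lambda_I)$ there is $\delta>0$ with the following property. For $F\in\mathcal U_\delta$, the map $\Phi_F$ is an $\eta$-contraction of $\mathcal Z$ into itself, and its fixed point $z_F=(\theta_F,\lambda_F)$ is the only KKT pair of $F$ in $\mathcal Z$.
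\end{lemma}

\begin{proof}
The map $(G_f,\ell_f)$ and its derivative vanish at $z^*$. The Landau--Kolmogorov inequality states that $\sup\|D^kh\|\le K(\sup|h|)^{1-k/s}[h]^{k/s}$ for $k<s$. Since $s\ge3$, the differences $F_i-f_i$ tend to $0$ in $C^2$, uniformly over $\mathcal U_\delta$, as $\delta\to0$. Hence $\Phi_F$ has Lipschitz constant at most $\eta$ on a small ball, and $\Phi_F(z^*)\to z^*$. This gives the contraction.

By \eqref{qp} with $u=x+A^\dagger\ell_F(x)$, the equation $\Phi_F(z)=z$ says three things: the Lagrangian of $F$ is stationary at $z$; $F_i(x)=0$ on $I_+$; and the sign and complementarity conditions hold on $I\setminus I_+$. For small $\mathcal Z$ and $\delta$ we have $\mu_i>0$ on $I_+$, and the constraints outside $I$ are negative. These are then exactly the KKT conditions.
\end{proof}

We use three elementary tools.

\emph{Interpolation.} Fix a finite set of points at which interpolation by polynomials of degree less than $s$ is uniquely solvable. Suppose that $[h]\le1$, and interpolate observations of $h$ that have a fixed positive precision. The coefficients of the result differ from those of the Taylor polynomial of $h$ at $0$ by a bounded bias plus a Gaussian vector whose law does not depend on $h$. Now shrink the points by $N^{-1/(2s)}$ and center them at $x$. For large $N$, this shows that $N$ measurements estimate $\nabla F_i(x)$ and $F_i(x)$ with root mean square (RMS) errors
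\begin{equation}\label{interp}
O(N^{-r})\quad\text{and}\quad O(N^{-1/2}),
\end{equation}
uniformly in $x$ and in $[F_i]\le M_i$.

\emph{A slow cutoff.} Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $R\ge3$ put $\chi_R(u)=\chi(\log\|u\|/\log R)$. It equals $1$ for $\|u\|\le R$ and $0$ for $\|u\|\ge R^2$. Its derivatives of order $1\le k\le s$ are $O(\|u\|^{-k}/\log R)$. If $\|D^k\varphi(u)\|\le K\|u\|^{s-k}$ for $k<s$ and $\|u\|\ge R$, the Leibniz rule gives
\begin{equation}\label{cutoff}
D^s(\chi_R\varphi)=\chi_RD^s\varphi+O(K/\log R).
\end{equation}

\emph{Two points.} If the data laws under two hypotheses have Kullback--Leibler divergence at most $1/2$, then under one of them any estimator has MSE at least $1/16$ of the squared distance between the two targets \cite[Ch.~2]{tsybakov}.

\begin{lemma}\label{compact}
Suppose that Assumption \ref{as:regular} holds. Let $\mathcal H_R$ be the set of functions with $[h]\le1$ that vanish for $\|u\|\ge R$. Define $C_R$ like $C$, with the supremum restricted to $\mathcal H_R$. Then $C_R\uparrow C<\infty$ as $R\to\infty$. Moreover, $C>0$ if and only if $\mathcal K\ne\{0\}$.
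\end{lemma}

\begin{proof}
Interpolation and the Lipschitz property of $S$ give $C<\infty$. If $\mathcal K=\{0\}$, then $S=0$ and $C=0$. If $0\ne u\in\mathcal K$, then $S(-Hu)=u$. Choose $h$ with $[h]\le1$ and $\sup|h|\le1$ whose gradient at $0$ is a positive multiple of $-Hu$. For any unit procedure, the divergence between the data under $h$ and under $0$ is at most $1/2$. Hence $C>0$.

Clearly $C_R$ increases and $C_R\le C$. For the limit we first claim that, for each $y$ and $R$, there is $y'$ with $\|y'\|=O(R)$, uniformly in $y$, such that
\begin{equation}\label{clip}
S(y+e)-S(y)=S(y'+e)-S(y')\qquad(\|e\|\le R).
\end{equation}
Let $K>0$ be a Lipschitz constant of $AS$ and $S'$. Truncate every entry of $AS(y)$ and of $S'(y)$ to $[-2KR,2KR]$, obtaining $b$ and $\mu'$. Put $u'=A^\dagger b$ and $y'=-Hu'-A^T\mu'$. Add to $(u',\mu')$ the increment of $(S,S')$ from $y$ to $y+e$, and call the result $(u,\mu)$. Every entry of $Au$ and $\mu$ has the same sign, zero included, as the corresponding entry of $AS(y+e)$ and $S'(y+e)$. Thus $(u,\mu)$ solves \eqref{qp} for $y'+e$, which proves \eqref{clip}.

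Fix $\epsilon>0$ and let $[h]\le1$. Spend total precision $1-(1+\epsilon)^{-2}$ on an interpolating polynomial $\hat P$. Let $W$ be the norm of its coefficient error, so that $\sup_h\E W^4<\infty$. Put $y=\nabla\hat P(0)$ and
\[
\tilde h(u)=(1+\epsilon)^{-1}\chi_R(u)\big(h(u)-\hat P(u)+y'^Tu\big).
\]
On the event $W\le R$, the function in parentheses is the Taylor remainder of $h$ plus a polynomial of degree less than $s$ with coefficients $O(R)$. So \eqref{cutoff} applies with a constant independent of $R$, and $\tilde h\in\mathcal H_{R^2}$ for large $R$. On the same event, \eqref{clip} gives
\begin{equation}\label{recover}
S(\nabla h(0))=S(y)-S(y')+(1+\epsilon)S(\nabla\tilde h(0)),
\end{equation}
and $\|S(\nabla\tilde h(0))\|\le K'R$ for a constant $K'$.

An observation of $\tilde h$ with precision $\rho$ is obtained from one of $h$ with precision $\rho\chi_R(u)^2/(1+\epsilon)^2$. The remaining precision therefore suffices to run on $\tilde h$ a nearly optimal unit procedure for $\mathcal H_{R^2}$. Project its output onto the ball of radius $K'R$ and insert it in \eqref{recover}. On the event $W>R$ the resulting error is $O(W)$. Hence
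\[
C\le(1+\epsilon)^2C_{R^2}+O\big(\sup\nolimits_h\E[W^2\mathbf 1_{W>R}]\big).
\]
Let $R\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $J_+=\{i\in J:\lambda_i>0\}$. For $i\in J_+$ and $N>0$, define
\[
\Lambda_v=\Lambda e^{rD(w\|v)},\qquad
\pi_i=\frac{(w_i/v_i)^\gamma}{\sum_{j\in J_+}v_j(w_j/v_j)^\gamma},\qquad
\sa_i=\sigma_i\sqrt{\frac{\pi_i}{N}},\qquad \sw_i=\Big(\frac{\sa_i}{M_i}\Big)^{1/s}.
\]
We have $\pi_i^{1-r}=(w_i/v_i)e^{-rD(w\|v)}$ and $\sa_i/\sw_i=d_i\pi_i^rN^{-r}$. Therefore
\begin{equation}\label{identities}
\sum_{i\in J_+}v_i\pi_i=1,\qquad \frac{\sa_i}{\sw_i^s}=M_i,\qquad \frac{\lambda_i\sa_i}{\sw_i}=\Lambda_vN^{-r}v_i\pi_i.
\end{equation}
These formulas also make sense for $v=w$, where $\pi_i=1$ and $\Lambda_v=\Lambda$.

\emph{Lower bound.} We hide rescaled copies of one function in the loss and the constraints. Fix a small $\delta$. For $i\in J_+$, let $P_i$ be the Taylor polynomial of $f_i$ at $0$ of degree $s-1$, and put
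\[
\tilde f_i(x)=f_i(x)-\chi_{R_0}(R_0^3x)\,(f_i-P_i)(x).
\]
Put $\tilde f_i=f_i$ for the other indices. After rescaling, \eqref{cutoff} gives $[\tilde f_i]\le[f_i]+O(1/\log R_0)$. We can thus fix $R_0$ so that $\tilde f\in\mathcal U_{\delta/2}$. Near $0$ we have $D^s\tilde f_i=0$ for $i\in J_+$. At $0$, the derivatives of $\tilde f$ and $f$ agree up to order two.

Fix $R$, take $N=n$, and for $h\in\mathcal H_R$ define
\[
F_i(x)=\tilde f_i(x)+\sa_ih(x/\sw_i)\quad(i\in J_+),\qquad F_i=f_i\quad(i\notin J_+).
\]
For large $n$ the added term is supported where $D^s\tilde f_i=0$, so $F\in\mathcal U_\delta$ by \eqref{identities}. The set $\mathcal H_R$ is bounded in $C^s$. Uniformly in $h$, we therefore have $F-\tilde f\to0$ in $C^2$, and
\[
\ell_F(0)=O(n^{-1/2}),\qquad G_F(z^*)=\Lambda_vn^{-r}\nabla h(0)+O(n^{-1/2}).
\]
The contraction property gives $\|z_F-z^*\|=O(n^{-r})$. On a ball of this radius the Lipschitz constant of $\Phi_F$ tends to $0$, so $z_F=\Phi_F(z^*)+o(n^{-r})$. Since $r<1/2$,
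\begin{equation}\label{target}
n^r\theta_F/\Lambda_v=S(\nabla h(0))+o(1)\qquad\text{uniformly on }\mathcal H_R.
\end{equation}

A measurement of $F_i$ with $i\in J_+$ is equivalent to an observation of $h$ with precision $\pi_i/n$. Other measurements can be simulated without $h$. A procedure with shares $v$ uses total precision at most $\sum_iv_i\pi_i=1$. It is thus a unit procedure, with output $n^r\hat\theta/\Lambda_v$. By \eqref{target},
\[
\liminf_nn^{2r}\mathcal R_n(\delta,v)\ge\Lambda_v^2C_R.
\]
For an unrestricted procedure, use the construction with $v=w$. Every measurement then has precision at most $1/n$, \emph{whichever function is chosen}. Hence $\liminf_nn^{2r}\mathcal R_n(\delta)\ge\Lambda^2C_R$. Lemma \ref{compact} gives both lower bounds.

\emph{Upper bound.} We merge the loss and the constraints into one function. Fix $v$ and $0<\epsilon<1/3$, and fix a unit procedure with risk at most $C+\epsilon$. Take $\eta$, $\mathcal Z$ and $\delta$ as in Lemma \ref{contraction}, with $\mathcal Z$ of radius at most $\eta$. Constants $K_\epsilon$ below do not depend on $\eta$, $\delta$, $n$ or $F\in\mathcal U_\delta$. The procedure has three stages.

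In the first stage, start at $z^*$ and iterate $\Phi_F$. In round $k=k_0,k_0+1,\dots$, estimate the required values and gradients from $2^k$ measurements of each unknown function, and project the result onto $\mathcal Z$. By \eqref{interp}, the RMS distances from $z_F$ satisfy
\begin{equation}\label{pilot}
E_{k+1}\le E_k/2+K2^{-kr}.
\end{equation}
Thus $E_k=O(2^{-kr})$. Stop before any $F_i$ has been measured more than $\epsilon v_in$ times. The result $\tilde z=(\tilde x,\tilde\mu)$ has RMS error at most $K_\epsilon n^{-r}$. Consequently $\Phi_F(\tilde z)$ is within $\eta K_\epsilon n^{-r}$ of $z_F$ in RMS, and it remains to estimate its first component.

For the second stage, write
\[
G_F(\tilde z)=\sum_{i\in J_+}\lambda_i\nabla F_i(\tilde x)+G'.
\]
Unknown gradients enter $G'$ only with the coefficients $\tilde\mu_i-\lambda_i$, which are at most $\eta$ in size. Use another $\lfloor\epsilon v_in\rfloor$ measurements of each unknown $F_i$. By \eqref{interp}, they give estimates $\hat G$ of $G'$ and $\hat\ell$ of $\ell_F(\tilde x)$ with RMS errors at most $K_\epsilon(\eta n^{-r}+n^{-1/2})$.

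In the third stage, condition on the data so far, take $N=(1-3\epsilon)n$, and define
\[
h(u)=\sum_{i\in J_+}\frac{v_i\pi_i}{\sa_i}F_i(\tilde x+\sw_iu)+\frac{N^r}{\Lambda_v}\hat G^Tu.
\]
By \eqref{identities},
\[
[h]\le1,\qquad \nabla h(0)=\frac{N^r}{\Lambda_v}\Big(\sum_{i\in J_+}\lambda_i\nabla F_i(\tilde x)+\hat G\Big).
\]
To observe $h$ at $u$ with precision $\rho>0$, average $\lceil\rho v_iN\rceil$ measurements of $F_i$ at $\tilde x+\sw_iu$ for each $i\in J_+$. The resulting estimate of $h(u)$ is unbiased and Gaussian, with variance at most
\[
\sum_{i\in J_+}\frac{(v_i\pi_i)^2\sigma_i^2}{\sa_i^2\,\rho v_iN}=\frac1\rho\sum_{i\in J_+}v_i\pi_i=\frac1\rho.
\]
Add independent Gaussian noise to make the variance exactly $1/\rho$. In this way, run the fixed unit procedure on $h$. It uses at most $v_iN+O(1)$ measurements of $F_i$, so the three stages respect the shares $v$ for large $n$.

Output $\hat\theta=\Lambda_vN^{-r}\hat S-A^\dagger\hat\ell$. Since $S$ is homogeneous and Lipschitz,
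\[
\big(\E_F\|\hat\theta-\theta_F\|^2\big)^{1/2}\le\Lambda_vN^{-r}\sqrt{C+\epsilon}+K_\epsilon(\eta n^{-r}+n^{-1/2}).
\]
Multiply by $n^r$ and let $n\to\infty$. Then let $\delta\to0$, which permits $\eta\to0$, and finally let $\epsilon\to0$. This proves \eqref{fixed}. Since $\mathcal R_n(\delta)\le\mathcal R_n(\delta,v)$, letting $v\to w$ proves \eqref{free}.
\end{proof}

\begin{corollary}\label{price}
Suppose that Assumptions \ref{as:regular} and \ref{as:gauss} hold with $J=\{0,\dots,m\}$, that $\mathcal K\ne\{0\}$, and that all $d_i$ are equal.

(a) The limit \eqref{free} is $(1+\lambda_1+\dots+\lambda_m)^2$ times its value for known constraints. The optimal shares are proportional to $(1,\lambda_1,\dots,\lambda_m)$.

(b) To reach the same leading term with equal shares, the number of measurements must be multiplied by
\[
(m+1)\Big(\sum_{i=0}^mw_i^\gamma\Big)^{1/(\gamma-1)}\ \ge\ \frac{m+1}{|I_+|+1}\ \ge\ \frac{m+1}{p+1}.
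\]
\end{corollary}

\begin{proof}
Part (a) holds because $C>0$ does not depend on $J$. The factor in (b) is $e^{D(w\|v)}$ for uniform $v$. The inequalities follow from Jensen's inequality on the support of $w$ and from LICQ.
\end{proof}

Part (b) is a lower bound for any penalty or Lagrangian method that measures every function equally often. By Corollary \ref{spsa}, the SU algorithm has no such loss. For $s=3$, the ratio of its tuned worst-case limiting second moment to the minimax value is $C_{\rm SP}/C$, whichever constraints are noisy.

The last result shows that LICQ cannot be dropped.

\begin{proposition}\label{degenerate}
Suppose that Assumptions \ref{as:convex} and \ref{as:gauss} hold and that $\nabla^2L(\theta^*)$ is positive definite. Suppose that the rows of $A$ are linearly dependent and do not span $\R^p$. Define $\theta_F$ as a solution of $F$ within a fixed closed ball $U$ about $\theta^*$ on which $L$ is strongly convex. Then, for each small $\delta>0$,
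\[
\mathcal R_n(\delta)=O(n^{-(s-1)/s})\ \text{ if }J=\{0\},\qquad
\liminf_nn^{1/2}\mathcal R_n(\delta)>0\ \text{ if }J=\{0,\dots,m\}.
\]
\end{proposition}

\begin{proof}
Let $J=\{0\}$. Map $x$ to the minimizer of $L(y)+\nabla(F_0-L)(x)^Ty$ over the feasible $y\in U$. The minimizer is Lipschitz in the linear term. For small $\delta$, the map is therefore a $1/2$-contraction with fixed point $\theta_F$. The iteration in \eqref{pilot} gives the first claim.

Now let all functions be noisy. Choose a unit vector $e\in\ker A$ and a multiplier vector $\lambda$, which exists by strict feasibility. By the dependence of the rows, there are distinct $\lambda^\pm\in(0,\infty)^I$, as close to $\lambda_I$ as we wish, with $A^T\lambda^+=A^T\lambda^-$. Put
\[
x^\pm=\pm\epsilon e,\qquad G^\pm=\nabla L(x^\pm)+\sum_{i\in I}\lambda_i^\pm\nabla q_i(x^\pm)=A^T(\lambda^\pm-\lambda_I)+O(\epsilon).
\]
Pick $j$ with $\lambda_j^+\ne\lambda_j^-$, and solve the two equations $G^\pm+y_0+\lambda_j^\pm y_j=0$. Then $y_j=O(\epsilon)$ and $y_0=-A^T(\lambda^+-\lambda_I)+O(\epsilon)$. Set the other $y_i$ to $0$. With a fixed smooth compactly supported $\varphi$ equal to $1$ near $U$, define
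\[
F_0^\pm(x)=L(x)+\varphi(x)y_0^Tx,\qquad
F_i^\pm(x)=q_i(x)+\varphi(x)\big[y_i^T(x-x^\pm)-q_i(x^\pm)\big]\quad(i\in I).
\]
Leave the other constraints unchanged.

Fix $\lambda^\pm$ close enough to $\lambda_I$ that $F^\pm\in\mathcal U_\delta$ for small $\epsilon$. On $U$ these problems are convex with strongly convex loss, and $(x^\pm,\lambda^\pm)$ are KKT pairs. Thus $\theta_{F^\pm}=\pm\epsilon e$. Since $Ae=0$, we have $\sup|F_i^+-F_i^-|=O(\epsilon^2)$ for all $i$. The divergence of the data laws is therefore $O(n\epsilon^4)$. Take $\epsilon$ to be a small multiple of $n^{-1/4}$ and apply the two-point bound.
\end{proof}

\section{Numerical Illustration}

The figures in this section are computed from Theorem \ref{main}; they are not simulations. The quadratic example of \cite[Sect.~6.2]{jws} has $p=4$, $m=3$, $\theta^*=(0,1,2,-1)^T$ and multipliers $(2,1,0)$. The active gradients $(2,1,4,-1)^T$ and $(1,1,5,-3)^T$ are independent, and $H=\mathrm{diag}(12,8,10,4)$. Assumptions \ref{as:convex}--\ref{as:strict} hold, and $\mathcal K$ is a plane. Take $s=3$, with a common noise level and derivative bound. Then $w=(1/4,1/2,1/4,0)$.

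\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|}
\hline
 & MSE at equal budget & Budget at equal MSE\\
\hline
Known constraints & $1$ & $1$\\
\hline
Noisy constraints, optimal shares & $16$ & $64$\\
\hline
Noisy constraints, equal shares & $\approx20.6$ & $16(3+2\sqrt2)\approx93.3$\\
\hline
\end{tabular}
\caption{Leading terms of the local minimax risk, relative to known constraints}
\end{table}

Adding inactive constraints leaves the second row unchanged. The budget in the third row grows in proportion to $m+1$.

\section{Conclusions}

We studied smooth problems whose loss and constraints are measured separately with Gaussian noise. Under LICQ and the strong second-order condition, the results are as follows.

(a) The leading term of the local minimax MSE is $C\Lambda^2n^{-(s-1)/s}$, with the same $C$ whichever constraints are noisy.

(b) The optimal shares are proportional to $\lambda_id_i$. Prescribing shares $v$ reduces the effective budget by the factor $e^{-D(w\|v)}$.

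(c) For $s=3$ and convex problems with strict complementarity, switch updating on a compact set containing the solution in its interior finds these shares. It is eventually feasible and has a normal limit proportional to $\Lambda$.

Three questions remain open. We have not evaluated $C$ or found an explicit recursion that attains it. When one simulation run returns all functions at once, they must share their design points, and the upper bound above does not give the exact risk. Finally, Proposition \ref{degenerate} shows that the rate can change when LICQ fails, and we do not know the optimal shares in that case.

{\small
\begin{thebibliography}{99}
\bibitem{spall} J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control}, 37:332--341, 1992.
\bibitem{chen} H. Chen. Lower rate of convergence for locating a maximum of a function. \emph{Ann. Statist.}, 16:1330--1334, 1988.
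\bibitem{pt} B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Problems Inform. Transmission}, 26:126--133, 1990.
\bibitem{sadegh} P. Sadegh. Constrained optimization via stochastic approximation with a simultaneous perturbation gradient approximation. \emph{Automatica}, 33:889--892, 1997.
\bibitem{ws} I.-J. Wang and J. C. Spall. Stochastic optimisation with inequality constraints using simultaneous perturbations and penalty functions. \emph{Internat. J. Control}, 81:1232--1238, 2008.
\bibitem{jws} Z. Jia, Z. Wei, and J. C. Spall. Switch updating in SPSA algorithm for stochastic optimization with inequality constraints. arXiv:2302.02536, 2023.
\bibitem{polyak} B. T. Polyak. A general method of solving extremum problems. \emph{Soviet Math. Dokl.}, 8:593--597, 1967.
\bibitem{dr} J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.}, 49:21--48, 2021.
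\bibitem{ddj} D. Davis, D. Drusvyatskiy, and L. Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632, 2023.
\bibitem{gao} Y. Gao, M. K. Ng, M. W. Mahoney, and S. Na. Online inference of constrained optimization: primal-dual optimality and sequential quadratic programming. arXiv:2512.08948, 2025.
\bibitem{yena} J. Ye and S. Na. Online statistical inference for derivative-free constrained stochastic optimization. arXiv:2611.31687, 2026.
\bibitem{ks} H. J. Kushner and E. Sanvicente. Stochastic approximation of constrained systems with system and constraint noise. \emph{Automatica}, 11:375--380, 1975.
\bibitem{kc} H. J. Kushner and D. S. Clark. \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.
\bibitem{nb} A. Nguyen and K. Balasubramanian. Stochastic zeroth-order functional constrained optimization: oracle complexity and applications. \emph{INFORMS J. Optim.}, 5, 2023.
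\bibitem{agd} V. Abronin, A. Gasnikov, and D. Dvinskikh. Gradient-free methods for stochastic convex optimization with stochastic functional constraints. arXiv:2609.35946, 2026.
\bibitem{lz} G. Lan and Z. Zhou. Algorithms for stochastic optimization with function or expectation constraints. \emph{Comput. Optim. Appl.}, 76:461--498, 2020.
\bibitem{umlh} A. Upadhyay, S. B. Moon, Z. Luo, and A. Hashemi. Variance reduction for stochastic switching in functionally constrained federated optimization. arXiv:2601.16897, 2026.
\bibitem{hl} J. M. Hern\'andez-Lobato, M. A. Gelbart, R. P. Adams, M. W. Hoffman, and Z. Ghahramani. A general framework for constrained Bayesian optimization using information-based search. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{neyman} J. Neyman. On the two different aspects of the representative method. \emph{J. Roy. Statist. Soc.}, 97:558--625, 1934.
\bibitem{dl} D. L. Donoho and M. G. Low. Renormalization exponents and optimal pointwise rates of convergence. \emph{Ann. Statist.}, 20:944--970, 1992.
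\bibitem{robinson} S. M. Robinson. Strongly regular generalized equations. \emph{Math. Oper. Res.}, 5:43--62, 1980.
\bibitem{pj} B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30:838--855, 1992.
\bibitem{dippon} J. Dippon and J. Renz. Weighted means in stochastic approximation of minima. \emph{SIAM J. Control Optim.}, 35:1811--1827, 1997.
\bibitem{hh} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}
}
\end{document}
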